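# Deterministic Fleet Composition with Many Vehicle Types Cannot Attain the Golden Section Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many expected cost evaluations are needed to choose an optimal fleet of at most $B$ vehicles of $m$ types, when the demand distributions are accessible only through exact evaluations of each type's cost. One golden section search per type suggests about $m\log_\varphi(B/m)$ evaluations, where $\varphi=(1+\sqrt5)/2$. This count is correct for two types, up to an additive constant. We prove that it fails for many types. There is an absolute constant $\eta>0$ such that, for all sufficiently large $m$ and $B/m$, every deterministic algorithm needs at least $(1+\eta)\,m\log_\varphi(B/m)$ evaluations in the worst case. The constant $\eta$ obtained is very small, and the exact leading constant is not determined.

*Keywords:* Fleet Composition, Resource Allocation, Golden Section Method, Minimax Search, Lower Bounds

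## 1. Introduction

A company that operates several types of vehicle must divide a limited fleet among them. The expected cost of each type is a convex function of the number purchased, so one type alone can be optimized by a line search. The limit on total fleet size ties these searches together.

Loxton, Lin, and Teo [5] solve this problem by embedding golden section search in a dynamic program. They measure efficiency by counting expected cost evaluations, and their bound is of order $mB\log B$. The problem is a case of separable convex resource allocation, for which the algorithms of Frederickson and Johnson [1] and Hochbaum [3] use $O(m\log(B/m))$ evaluations when $B\ge2m$. This order is optimal in the comparison model [1, 3]. Ten Eikelder and van Amerongen [7] also treat evaluations as the main expense, and compare several methods numerically.

For one variable, the leading constant is known as well. Kiefer [4] proved the minimax property of Fibonacci search, which has the same rate as golden section search. Witzgall [8] showed that convexity does not improve the worst case.

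In this paper, we ask whether this rate survives the fleet size constraint. Can $m$ searches be interleaved so that the constraint costs only a lower-order number of extra evaluations? We show that they can when $m=2$ (Theorem 5.1), and that no deterministic algorithm achieves this when $m$ is large (Theorem 4.1). We know of no earlier lower bound for this problem whose leading constant exceeds the one-variable constant.

The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [6]. Its one-variable potential is an entropy version of the Fibonacci counting in [2, 4]. The new ingredient is a way of revising the shadow price so that a fixed fraction of the algorithm's work is lost.

## 2. Problem Formulation

Let $q_{ij}$ be the random integer demand for type $i$ in period $j$. Following [5], the expected cost of owning $p$ vehicles of type $i$ over $n$ periods is

$$f_i(p)=n\alpha_ip+\beta_i\sum_{j=1}^nE\min(q_{ij},p)+\gamma_i\sum_{j=1}^nE\max(q_{ij}-p,0),$$

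where $\beta_i<\gamma_i$. This function is convex, and linear between consecutive integers. Writing $B$ for the maximum fleet size, the problem is

$$\text{minimize }\sum_{i=1}^mf_i(p_i)\quad\text{subject to}\quad\sum_{i=1}^mp_i\le B,\quad p_i\in\mathbb Z_{\ge0}.\tag{1}$$

An algorithm knows all the parameters except the demand distributions. A *query* specifies a type $i$ and a real *test point* $p\ge0$, and returns $f_i(p)$ exactly. Computation between queries is unrestricted. Let $Q(m,B)$ be the least worst-case number of queries of a deterministic algorithm that always solves (1).

For the lower bounds, take $n=1$, $\alpha_i=1$, $\beta_i=0$, $\gamma_i=3$, and demands in $\{0,\dots,B\}$. Let $\mathcal F$ consist of the convex functions on $[0,B]$ that have integer breakpoints, slopes in $[-2,1]$, and $f(B)=B$. Every $f\in\mathcal F$ is an expected cost function: if its slope on $[k,k+1]$ is $d_k$, set $P(q>k)=(1-d_k)/3$. Queries beyond $B$ give no information.

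Throughout, $\log$ means $\log_\varphi$, and constants in $O(\cdot)$ are absolute.

## 3. Preliminary Results

### 3.1. Leaving the minimizer undecided

Intervals in this section and the next are open subintervals of $(1,B-1)$. Call $J=(a,b)$ *wide* if $b-a\ge5$, and *narrow* otherwise. The *kink* of $f$ at an integer is the jump in its slope there. We say that $f\in\mathcal F$ *carries $J$ at price $\lambda$ with strength $\kappa>0$* in the following cases.

- $J$ is wide, $f$ has slope $\lambda$ on the *core* $[\lceil a\rceil+1,\lfloor b\rfloor-1]$, and the kinks at $\lceil a\rceil$, $\lceil a\rceil+1$, $\lfloor b\rfloor-1$, $\lfloor b\rfloor$ are at least $\kappa$.
- $J$ is narrow, $J\subset[x-5,x+5]$ for an integer $0<x<B$, and the slopes of $f$ just left and right of $x$ are at most $\lambda-\kappa$ and at least $\lambda+\kappa$, respectively. The core is then $\{x\}$.

Put $\omega=1/(100B)$.

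**Lemma 3.1.** *Let $f$ carry $J=(a,b)$ at price $\lambda$ with strength $\kappa$, and let $y\in J$. Each of the following can be achieved by some $\tilde f\in\mathcal F$ that agrees with $f$ at $y$ and outside $J$.*

*(a) Given $J'\subset J$ and $|\lambda'-\lambda|\le\omega\kappa$, the function $\tilde f$ carries $J'$ at price $\lambda'$ with strength $\omega\kappa$.*

*(b) Let $J_1,\dots,J_k\subset J$ be wide intervals with disjoint closures, listed from left to right. Let $\lambda_1<\dots<\lambda_k$ lie within $\omega\kappa$ of $\lambda$ and have gaps at least $4g$, where $0<g\le\omega\kappa$. Then $\tilde f$ carries each $J_i$ at price $\lambda_i$ with strength $g$.*

*(c) Let $\tau_1<\tau_2$ cut $J$ into pieces of length at least $10$, with $y\in\{\tau_1,\tau_2\}$. Let $s\ne\lambda'$ lie within $\omega^2\kappa$ of $\lambda$. Then $\tilde f$ has secant slope $s$ between $\tau_1$ and $\tau_2$. At price $\lambda'$, it carries $(a,\tau_2)$ if $\lambda'<s$, and $(\tau_1,b)$ if $\lambda'>s$.*

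*(d) A given integer $x$ of the core is the unique minimizer of $\tilde f(p)-\lambda p$.*

*Proof.* If $J$ is narrow, only (a) and (d) apply, and $\tilde f=f$ suffices.

Suppose that $J$ is wide. Let $\psi$ be convex, with integer breakpoints and slopes of magnitude at most $\kappa/(4B)$. Restrict $\psi$ to the core, and add a constant so that it vanishes at the core point nearest $y$. Then $|\psi|\le\kappa/4$. Extend it linearly to zero at $\lceil a\rceil$ and $\lfloor b\rfloor$, and by zero beyond. Adding the result to $f$ preserves $f(y)$ and lowers each of the four kinks by at most $\kappa/2$. The first and last slopes of $f$ do not change, so the sum lies in $\mathcal F$. It remains to choose $\psi$.

For (b), give $\psi$ slope $\lambda_i-\lambda$ on the core of $J_i$. Divide each gap equally among the four required kinks between consecutive cores, and use two kinks of size $g$ at each extreme. A required kink that is not interior to the core of $J$ is one of the four old kinks, and so remains at least $\kappa/2$.

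For wide $J'$, part (a) is the case $k=1$. For narrow $J'$, use $\psi(p)=(\lambda'-\lambda)p+\omega\kappa|p-x|$, where $x$ is the core integer nearest the midpoint of $J'$. The same formula with $\lambda'=\lambda$ gives (d).

For (c) with $\lambda'<s$, put $k=\lfloor\tau_2\rfloor$ and

$$\psi(p)=(\lambda'-\lambda)p+u\{(p-k+1)^++(p-k)^+\},\qquad u=\frac{(s-\lambda')(\tau_2-\tau_1)}{1+2(\tau_2-k)}.$$

Its slopes have magnitude at most $5B\omega^2\kappa$. The other case is symmetric. $\square$

These modifications change $f$ at no integer outside the core. Hence the intervals in (b) can later be refined independently of one another.

### 3.2. States and their potential

A *state* of a type consists of an interval $J$ containing at most one of that type's test points, together with a probability distribution on $J$. The test point, if present, cuts $J$ into two *segments*. Otherwise $J$ is the only segment. The distribution is uniform on each segment.

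The *length* of the state is $\ell=|J|$, and its *target* $t$ is the mean of the distribution. If the segments have lengths $S,S'$ and masses $w,1-w$, its *potential* is

$$F=w\log S+(1-w)\log S'+\min(w,1-w).\tag{2}$$

For a single segment, $F=\log\ell$.

A state is *plain* if the distribution is uniform on $J$. To *trim* a state is to replace it by the plain state on a subinterval. A plain state whose test point is at fraction $\xi$ of $J$ has $F=\log\ell-1+D(\xi)$, where

$$D(\xi)=1+\min(\xi,1-\xi)+\xi\log\xi+(1-\xi)\log(1-\xi).$$

For $\xi\le1/2$, this is the relative entropy, in base $\varphi$, of $(\xi,1-\xi)$ with respect to $(\varphi^{-2},\varphi^{-1})$. Pinsker's inequality and convexity give

$$4(\xi-\varphi^{-2})^2\le D(\xi)=D(1-\xi)\le1\qquad(\xi\le1/2).\tag{3}$$

A state is *admissible* if it is plain, or if both segments have length at least $\ell/4$. For such a state,

$$\log\ell-3\le F\le\log\ell+1,\qquad(t-\ell/8,\,t+\ell/8)\subset J.\tag{4}$$

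A query that lies in no segment is a *miss*, and leaves the state unchanged. Otherwise it divides a segment of mass $w$ into fractions $\xi$ and $1-\xi$. We then use one of two random rules.

- **Cut.** Choose one of the old segments with probability equal to its mass, and take the plain state on it.
- **Share** (for two segments). The two test points cut $J$ into pieces of masses $\mu_1,\mu_2,\mu_3$. Label the fractions so that $\mu_2=w\xi$. Keep the left two pieces with probability $\mu_1/(\mu_1+\mu_3)$, and the right two otherwise. Give the middle piece mass $\mu_2$ and the other piece mass $1-\mu_2$.

The *surplus* of the query is $1+EF'-F$, where $F'$ is the new potential.

**Lemma 3.2.** *Both rules preserve the target in expectation. A miss has surplus $1$, and the cut rule has surplus*

$$wD(\xi)+(1-2w)^+.$$

*If $w\xi\le1/2$, the share rule has this surplus plus $w(2\xi-1)^+$. When the cut rule is applied to an admissible state, the changes in $\log\ell$ and $F$ have second moments $O(1)$.*

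*Proof.* Under either rule, the average of the new distributions is the old distribution. Let $S$ be the length of the queried segment. The cut rule gives

$$EF'=(1-w)\log S'+w\{\log S-1+D(\xi)\}.$$

The share rule gives the same expression with $w\min(\xi,1-\xi)$ replaced by $w\xi$. Comparing with (2) yields the surpluses. Finally, in an admissible state, a segment of relative length $z<1/4$ is chosen with probability $z$. Since $z\log^2z$ is bounded, the last assertion follows from (4). $\square$

**Lemma 3.3.** *Suppose that every type has an admissible state, whose interval is carried at a common price $\lambda<0$ by a function consistent with the answers so far. Suppose also that two of the intervals are wide, and that*

$$\sum_i\ell_i>100m,\qquad\Big|\sum_it_i-B\Big|\le\frac1{16}\sum_i\ell_i.$$

*Then a correct algorithm cannot stop.*

*Proof.* Let $[u_i,v_i]$ be the cores. By (4), $u_i\le t_i-\ell_i/8+5$ and $v_i\ge t_i+\ell_i/8-5$. Hence $\sum u_i<B<\sum v_i$. Since two cores are nontrivial, their product over all types contains at least two integer vectors with sum $B$.

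Let $x$ be either vector, and apply Lemma 3.1(d) to each type. Every feasible $p\ne x$ then satisfies

$$\sum_i\tilde f_i(p_i)\ge\sum_i\{\tilde f_i(p_i)-\lambda p_i\}+\lambda B>\sum_i\tilde f_i(x_i).$$

Thus two consistent instances have different unique solutions. $\square$

## 4. The Lower Bound for Many Vehicle Types

**Theorem 4.1.** *There are absolute constants $\eta>0$, $m_0$, and $\nu_0$ such that*

$$Q(m,B)\ge(1+\eta)\,m\log_\varphi(B/m)\qquad\text{whenever }m\ge m_0\text{ and }B\ge\nu_0m.$$

We first describe the idea. A query that is not close to a golden section step has a definite surplus. After a golden section step, the side that survives depends on whether a secant slope lies above or below the price. The adversary puts this slope so close to the price that it can reverse the outcome later, which wastes any further work on that type.

A reversal displaces the targets, so other types must compensate cheaply. There are two ways to do this. First, (2) is constant for $0\le w\le1/2$ when $S'=\varphi S$. Second, a few long intervals can compensate for many short ones. We arrange the types in classes of very different lengths so that one of these is always available.

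Fix an optimal algorithm, and put $Q=Q(m,B)$, $\nu=B/m$, and $\Lambda=\log\nu$. We may assume that $Q\le2m\Lambda$. Let $R$ be a sufficiently large absolute integer, and set

$$K=100,\quad\varepsilon=R^{-3K},\quad\zeta=\varepsilon^4,\quad r=300/\zeta,\quad\ell_*=\zeta^{-2},\quad\ell^*=R^{2K+2}\ell_*.$$

Then choose $m_0$ and $\nu_0$ large in terms of $R$. In particular, $r\le\zeta m$ and $m^{2/3}\le\varepsilon m$.

Initially every type has the plain state on $(\nu/2,3\nu/2)$, carried at price $-1$ by a function with slopes in $[-3/2,-1/2]$. Later functions retain these slope bounds, so the price stays negative. The game ends when $\sum\ell_i\le100m$ after a query has been fully processed.

### 4.1. Maintaining the fleet size constraint

Let $e=\sum t_i-B$. The adversary keeps a number $H$, initially $\nu$, and calls a type *tall* if $\ell_i\ge H/16$. Between queries it maintains

$$\ell_i\le H\text{ for all }i,\qquad\text{at least }r\text{ types are tall},\qquad|e|\le H/\zeta.\tag{5}$$

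After one more query, at least $r-1$ types are tall and $|e|\le(1+1/\zeta)H$. If (5) fails, the adversary makes a *repair*:

- **R1.** Trim each of $r-1$ tall types to one eighth of its length, centered at $t_i-e/(r-1)$.
- **R2.** Reset $H$ to the larger of $1$ and the $r$th largest length. Trim each longer type to length $H/8$, keeping its target.

Step R1 is possible by (4), because $|e|/(r-1)\le H/256$. A repair makes $e=0$, and either restores (5) or ends the game. While the game continues, (5) implies the numerical hypotheses of Lemma 3.3, and the tall intervals are wide.

### 4.2. Phases and classes

The game is divided into consecutive *phases*. At the start of a phase, let $h$ be the $\lceil m/2\rceil$th largest length. If $h<\ell^*$, no further phase is started, and the cut rule is used from then on. Otherwise, set

$$h_c=hR^{-2c},\qquad M=mh_{K+1},\qquad T_c=\frac{M}{Rh_c}\quad(1\le c\le K+1),\qquad T_{K+2}=m.$$

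The phase begins with empty *classes* $1,\dots,K+2$.

Call a fraction *golden* if it lies within $\varepsilon$ of $\varphi^{-2}$ or $\varphi^{-1}$. During a phase, a type is *ready* if it belongs to no class, has $\ell_*\le\ell\le h$, and has a state of one of two kinds:

- a plain state with a test point at a golden fraction;
- a state produced by a regular query in this phase, as defined next.

A query at a golden fraction of the longer segment of a ready type is treated by the share rule. It is *regular* if $|\xi-\varphi^{-2}|\le\varepsilon$. All other queries that do not miss are treated by the cut rule.

A query is *good* if it is regular, or if the type is not ready and the query falls at a golden fraction of a segment of mass at least $0.4$. Other queries are *bad*. A type incurs a *fault* whenever it receives a bad query or is trimmed in R1 or R2.

**Joining a class.** Consider a regular query to a type with interval $(a,b)$ of length $L$. Let $\tau_1<\tau_2$ be the two test points now in this interval. The outcome *matches* the even classes if the left two pieces are kept, and the odd classes otherwise. The type joins a matching class $c$ in either of these cases:

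- $c\le K$, $h_c/2<L\le h_c$, and class $c$ is not full;
- $c>K$ and $L\le h_{K+1}$.

We call $L$ the member's *size*. A class $c\le K$ is *full* once its total size is at least $M$. A member is *touched* once it is queried, or trimmed in a repair, after joining.

Suppose that $c$ is even. The odd case is the mirror image, with the parities below exchanged. On joining, the interval $(a,\tau_2)$ is shortened to $(a+\zeta L,\tau_2)$. The masses are adjusted by $O(\zeta)$ to preserve the target, which changes $F$ by $O(\zeta)$. The member also receives a *reserve interval* for each $j\ge c$:

- reserve $c$ is $(\tau_2+\zeta L,\,b-\zeta L)$;
- for $j>c$, reserve $j$ has length $\zeta L/300$, and lies in $(a,a+\zeta L)$ for odd $j$ and in $(b-\zeta L,b)$ for even $j$.

Reserves with larger $j$ lie nearer the ends of $(a,b)$. The reserves and the current interval have disjoint closures. If a later query falls in a reserve, that reserve is replaced by the longer of its two parts. Such a query is a miss.

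**Lemma 4.1.** *For a ready type, the shorter segment has mass in $[0.23,0.39]$, and the ratio of the segment lengths is $\varphi+O(\varepsilon\log R)$. A type receives $O(\log R)$ consecutive regular queries in a phase. Both rules, as used above, produce admissible states. Good queries have surplus in $[0,1/4]$, and bad queries have surplus in $[\varepsilon^2,3]$.*

*Proof.* The mass and ratio bounds hold for a plain ready state. A regular query changes the shorter mass from $w$ to $(1-w)\xi$, which stays in the stated range. It changes the ratio $\rho$ to either $(1-\xi)/\xi$ or $1/(\xi\rho)$. Hence $|\log(\rho/\varphi)|$ increases by $O(\varepsilon)$.

While this error is small, each regular query multiplies the length by a factor in $(0.61,0.63)$. A regular query at length at most $h_{K+1}$ always puts the type in a class. The first two assertions follow by induction.

The share rule produces segment ratios close to $1$ or $\varphi$, so its states are admissible. It is used only with $0.61\le w\le0.77$, so $w\xi<1/2$. When $\xi$ is near $\varphi^{-1}$, its extra surplus is at least $0.14$. The other surplus bounds follow from (3) and Lemma 3.2. $\square$

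The share rule changes lengths by bounded factors, so the second moment bounds of Lemma 3.2 hold for every query.

**Ending a phase.** The adversary monitors the following sums:

1. For each $c\le K$, the number of outcomes matching $c$ among the first $\lceil m/10\rceil$ regular queries with $h_c/2<L\le h_c$. Each matches with conditional probability at least $0.23$.
2. The number of types whose first query in the phase divides their length by more than $100$. Each does so with conditional probability at most $0.01$.
3. For each class, the total change in $F$ at queries to its members.

The phase becomes *atypical* if one of these sums differs by more than $m^{2/3}$ from the sum of the conditional expectations of its terms. After each query and any ensuing repair, the phase ends if

- **E1.** at least $\varepsilon m$ faults have occurred in it;
- **E2.** it is atypical; or
- **E3.** the members of some class $j$ have together received at least $T_j$ queries since joining.

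It also ends if the game ends. Each monitored sum has at most $m$ terms, of bounded conditional variance. By the Kolmogorov–Doob maximal inequality, a phase becomes atypical with probability $O(m^{-1/3})$, given the history at its start.

If E3 holds but E1 and E2 do not, the adversary finishes the phase with a *switch*, described in Section 4.3. In every case the classes and reserves are then discarded.

**Lemma 4.2.** *The first $Q$ queries can be answered so that consistent functions always carry the current intervals at a common price. Moreover, each phase has prices $\lambda_1,\dots,\lambda_{K+2}$ such that each of the following is carried at price $\lambda_j$ by some consistent function:*

*(i) the current interval of a type outside classes $1,\dots,j$;*

*(ii) reserve $j$ of a member of a class $c\le j$;*

*(iii) for an untouched member of a class $c<j$, the interval $(\tau_1,b)$ if $j$ is even, and $(a,\tau_2)$ if $j$ is odd.*

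*Proof.* Keep one function for each type. Whenever an interval or reserve shrinks, apply Lemma 3.1(a), taking $y$ to be its old test point if it has one. Answer each query from the function as modified for that query.

Let $\lambda$ be the price, and $\kappa$ the least strength, at the start of a phase. Set

$$\delta_j=\kappa\,\omega^{(5Q+2)(K+3-j)},\qquad\lambda_j=\lambda+(-1)^j\delta_j.$$

Each query causes at most five applications of (a) to a type, counting the repair that opens a switch. A type in no class therefore retains strength at least $\kappa\omega^{5Q}=\delta_{K+2}/\omega^2$.

When a type joins class $c$, use Lemma 3.1(b) instead, with $g=\delta_c/4$. Assign price $\lambda$ to its new interval and price $\lambda_j$ to reserve $j$. These intervals are wide and correctly ordered, which gives (ii). The subsequent strengths are at least $\omega^{5Q}\delta_c/4\ge\delta_j/\omega$ for every $j<c$. Hence (a) gives (i).

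The answers for an untouched member have secant slope $s$ on $[\tau_1,\tau_2]$ lying between $\lambda$ and $\lambda_c$. For $j>c$, we therefore have $\lambda_j>s$ if $j$ is even, and $\lambda_j<s$ if $j$ is odd. Applying Lemma 3.1(c) to the function held just before the type joined gives (iii). $\square$

### 4.3. Revising the price

A switch consists of a repair, the change of states in the next lemma, the replacement of $\lambda$ by $\lambda_j$, and a final execution of R2.

**Lemma 4.3.** *Suppose that class $j$ triggers a switch. After the repair, one can choose admissible states on subintervals of the intervals in Lemma 4.2 such that*

*(a) the targets sum to $B$;*

*(b) the total potential increases by at least $\varepsilon m$;*

*(c) no length exceeds $4H$, and the decreases in the quantities $\log\ell_i$ sum to $O(m\log R)$.*

*Proof.* We describe even $j$. For odd $j$, exchange left and right.

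At most $2\varepsilon m$ faults have occurred in the phase. Hence class $c$ has at most $2T_c$ touched members, and for $c\le K+1$ their total size is at most $2M/R$. Every class has total size at most $1.01M$. A class $c\le K$ has at most $3M/h_c$ members.

We use four kinds of move.

- **A.** Every member of class $j$, and every touched member of an earlier class, takes the plain state on reserve $j$.
- **B.** Every untouched member of a class $c\le\min(j-1,K)$ takes a plain state of length $L/50$ centered at $a+xL$. Any $x\in[0.40,0.98]$ is allowed, since the interval then lies in $(\tau_1,b)$.
- **C.** A ready type, or an untouched member of a class $c$ with $j<c\le K$, may change its masses by up to $0.1$. This moves its target by up to $\ell/20$ in either direction.
- **D.** A type in no class with $\ell\ge h/100$ may be trimmed to one eighth of its length. By (4), its target can move by up to $h/1600$ in either direction.

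All other states are kept. If $j=K+2$, this is allowed for untouched members of class $K+1$, because their intervals lie in $(\tau_1,b)$. Moves A and B displace a target by at most the member's size.

To prove (a), we consider two cases.

*Case 1: classes $1,\dots,K$ are all full.* The untouched members of each have total size between $0.99M$ and $1.01M$. Group these classes into pairs $\{2i-1,2i\}$. At least $49$ pairs avoid $j$. We claim that the untouched members of each such pair can realize any total displacement in $[-M/20,M/20]$.

For a pair after $j$, this follows from move C, since $\ell\ge0.6L$.

For a pair before $j$, Lemma 4.1 shows that $(t-a)/L$ lies in $[0.25,0.32]$ in the even class and in $[0.68,0.75]$ in the odd class. Taking $x=0.40$ in move B gives total displacement at most

$$(0.15\times1.01-0.28\times0.99)M<-M/20.$$

Taking $x=0.98$ gives more than $M/20$, and the claim follows by continuity.

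The remaining displacement comes from class $j$, its partner if it has one, and touched members. Its magnitude is at most $2.1M<49M/20$, so it can be cancelled.

*Case 2: some class $c\le K$ is not full.* Then fewer than $m/10$ regular queries have occurred with $h_c/2<L\le h_c$. Otherwise, since the phase is typical, at least $m/50$ would have matched $c$, giving total size at least $mh_c/100\ge M$.

Start with the types whose length was at least $h$ when the phase began. There are at least $m/2$. Discard those that have incurred a fault, joined one of classes $1,\dots,K$, lost more than a factor of $100$ at their first query, or received a regular query with $h_c/2<L\le h_c$. The number remaining is at least

$$m/2-2\varepsilon m-O(m/R^2)-(m/100+m^{2/3})-m/10\ge m/4.$$

Each remaining type either has length at least $h/100$, or is ready with length greater than $h_c/2$. To see this, note that after its first query, and until it becomes ready, its state is a single segment or a plain golden state of length greater than $h$. A good query to either leaves length at least $h/100$. Once the type is ready, all its queries are regular, and they cannot jump over the range $(h_c/2,h_c]$. In particular, it belongs to no class.

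Moves A and B cause total displacement at most $110M$ in magnitude. If $m/8$ of the remaining types have length at least $h/100$, cancel it by applying move D to $O(M/h)$ of them. Otherwise at least $m/8$ are ready, and move C offers displacement at least $mh_K/320=R^2M/320$. This proves (a).

For (b), first consider class $j$. A good query to a member lowers its potential by at least $3/4$ in expectation, and repairs only lower it. Since the phase is typical, the class has lost at least

$$\tfrac34T_j-O(\varepsilon m)$$

in potential since its members joined.

On joining, each member had potential $\log(\varphi^{-2}L)+O(\varepsilon\log R)$, by (2) and Lemma 4.1. Its original reserve $j$ had the same potential, up to the same error. The reserves have since been shortened at most $2\varepsilon m$ times in all, each time by a factor of at most two. Move A therefore gains at least $\frac34T_j-O(\varepsilon m\log R)$ on class $j$.

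The possible losses are listed in Table 1. The bound for move C holds because the shorter mass stays below $1/2$, where the derivative of (2) is $1+\log(S/S')=O(\varepsilon\log R)$.

| Move | Number of types | Loss per type | Total loss |
|---|---|---|---|
| A, earlier classes | $O(T_j/R)$ | $O(\log R)$, plus $O(1)$ per shortening | $O(T_j\log R/R)$ |
| B | $O(T_j/R)$ | $O(1)$ | $O(T_j/R)$ |
| C | at most $m$ | $O(\varepsilon\log R)$ | $O(\varepsilon m\log R)$ |
| D | $O(T_1/R)$ | $O(1)$ | $O(T_1/R)$ |

Table 1: Potential lost during a switch.

Since $T_j\ge T_1=mR^{-2K-1}$, the net gain is at least $T_j/2\ge\varepsilon m$.

For (c), some length before the change is at least $h_1/4$. If class $1$ is full, take an untouched member. Otherwise, apply the argument of Case 2 with $c=1$. Thus $h_1\le4H$, while every new length is at most $\max(H,h_1)$. Finally, each move lowers $\log\ell$ by $O(\log R)$, plus $O(1)$ per shortening of the reserve used. $\square$

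The final R2 restores (5) unless the game ends, so the adversary is now fully defined. Every play is consistent with an instance of (1). By Lemma 3.3, the algorithm cannot stop before the game ends. Hence every play lasts at most $Q$ queries.

### 4.4. Counting the evaluations

Let $V$ be the expected number of phases, and put $Z=\zeta m(\Lambda+V)$.

**Lemma 4.4.** *The expected number of trims made by R1 and R2 is $O(Z)$. So are the expected total decreases that they cause in the potentials and in the logarithms of the lengths.*

*Proof.* A query changes $e$ by a quantity of mean zero and magnitude at most $H$. It therefore raises $(e/H)^2$ by at most $1$ in expectation. A repair caused by $|e|>H/\zeta$ removes at least $\zeta^{-2}$ from this quantity, and no repair or switch raises it. The expected number of such repairs is thus at most $\zeta^2Q$.

A repair caused by a shortage of tall types divides $H$ by at least $16$, or ends the game. Also $H\ge1$, and $H$ increases only at switches, by a factor of at most $4$. The expected number of these repairs is $O(\Lambda+V)$. Each switch adds one execution of R1 and two of R2.

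Step R1 causes decreases totalling $O(r)$. Step R2 causes decreases totalling $O(r\log(32H_{\rm old}/H_{\rm new}))$, and the ratios of the $H$'s telescope. The expected total is $O(r(\zeta^2Q+\Lambda+V))=O(Z)$. $\square$

**Lemma 4.5.** *There is a constant $c_0>0$, independent of $R$, such that $V\ge c_0\Lambda/\log R$.*

*Proof.* Let $P$ be the sum of the $\lfloor m/2\rfloor$ smallest values of $\log\max(\ell_i,\ell_*)$. Initially $P=\lfloor m/2\rfloor\Lambda$. After the last phase, $P\le\lfloor m/2\rfloor\log\ell^*$. Hence $P$ falls by at least $m\Lambda/3$ during the phases.

Within a phase, clip all lengths to $[\ell_*,h]$. This preserves $P$ at the start of the phase and cannot increase it at the end. The fall in $P$ is therefore at most the sum of the decreases in the logarithms of the clipped lengths.

Call a query *relevant* if the length exceeds $\ell_*$ before it and is at most $h$ after it. Only these queries change a clipped length. A phase contains $O(m\log R)$ of them, for the following reasons:

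- At most $m$ queries take a length from above $h$ to at most $h$.
- At most $2m$ queries go to members of classes.
- Between faults, any other type with $\ell_*<\ell\le h$ receives at most two good queries before it is ready, followed by $O(\log R)$ regular queries. There are at most $m$ faults.

At a relevant query, bound the change $\Delta$ in $\log\ell$ by $|\Delta|\le\theta\Delta^2+1/\theta$, where $0<\theta<1$. The second moment bounds, Lemma 4.3(c), and Lemma 4.4 give

$$m\Lambda/3\le O(\theta Q)+O(\theta^{-1}mV\log R)+O(Z).$$

Choose $\theta$ to be a small absolute constant, and use $Q\le2m\Lambda$. $\square$

*Proof of Theorem 4.1.* Let $X$ and $Y$ be the expected numbers of switches and bad queries. Every phase but the last ends with a switch, contains $\varepsilon m$ faults, or is atypical. The expected number of atypical phases is at most $V/2$. Hence

$$V/2-1\le X+\frac{Y+O(Z)}{\varepsilon m}.\tag{6}$$

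The total potential starts at $m\Lambda$. When the game ends it is at most $m(1+\log100)$, by (4) and concavity.

Each query changes the potential, in expectation, by its surplus minus one. Surpluses are nonnegative, and at least $\varepsilon^2$ for bad queries. Each switch gains at least $\varepsilon m$. Joining classes costs $O(\zeta Q)$ in all, and R1 and R2 cost $O(Z)$. Since a play has at most $Q$ queries, (6) yields

$$\begin{aligned}Q&\ge m\Lambda-O(m)+\varepsilon mX+\varepsilon^2Y-O(Z)\\&\ge m\Lambda-O(m)+\tfrac12\varepsilon^3mV-O\big(\varepsilon^4m(\Lambda+V)\big).\end{aligned}$$

By Lemma 4.5, for $R$ large the last two terms together are at least $c_0\varepsilon^3m\Lambda/(4\log R)$. Taking $\nu_0$ large absorbs the $O(m)$ term. The theorem follows with $\eta=\min\{1,\,c_0\varepsilon^3/(8\log R)\}$. $\square$

## 5. Upper Bounds and Discussion

The next result puts Theorem 4.1 in context. Its general lower bound is the one-variable argument of [4, 8] applied to every type. Its general upper bound is the sorted-list selection approach of [1], with the evaluations counted.

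**Theorem 5.1.** *For $B\ge2m$,*

$$m\log_\varphi(B/m)-O(m)\le Q(m,B)\le2m\log_2(B/m)+O(m).$$

*Moreover, $Q(2,B)=2\log_\varphi B+O(1)$.*

*Proof.* *Lower bound.* We may assume that $B/m\ge10$. Start every type with the plain state on $(1,B/m-1)$ at price $0$, and use only the cut rule. Every integer vector in the product of the cores is feasible. By Lemma 3.1(d), the algorithm cannot stop while any interval is wide. Lemma 3.2 and (4) now give the bound.

*General upper bound.* Order the pairs $(i,k)$, $k\ge1$, by the marginal cost $f_i(k)-f_i(k-1)$, breaking ties lexicographically. An optimal fleet $p^*$ selects those of the first $B$ pairs whose marginal cost is negative.

Put $u=\lceil B/m\rceil$. For each type, test whether $p_i^*\ge k$ at $k=u,2u,\dots$ until a test fails, and then bisect. This takes $m\log_2u+O(m)$ tests in all. For each test we compute one marginal cost, using two queries.

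Keep one test $k_i$ pending for each unfinished type, and let $B'$ be $B$ minus the allocations of the finished types. Some pending test can always be decided. A test with nonnegative marginal cost fails. If there is none and $\sum k_i>B'$, then the last pending pair in the order fails. If there is none and $\sum k_i\le B'$, then the first succeeds, since otherwise a negative pair would be omitted with capacity to spare.

*Two types.* Relax integrality, and run golden section searches on intervals $I_1,I_2$, initially $[0,B]$, whose product contains an optimal solution $p$. Let $s_i$ be the secant slope between the two test points of $I_i$. If some $s_i\ge0$, discard the right piece of $I_i$.

Otherwise, suppose that $s_2\le s_1<0$, exchanging the types if necessary. Let $x$ be the right test point of $I_1$, and $y$ the left test point of $I_2$.

- Suppose that $x+y\ge B$. If $p_1>x$, transferring $p_1-x$ vehicles to type 2 keeps $p_2\le y$ and does not raise the cost. Discard the right piece of $I_1$.
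- Suppose that $x+y<B$. If $p_2<y$, replacing $p$ by $(\min(p_1,B-y),y)$ does not raise the cost. Discard the left piece of $I_2$.

Thus each new query shortens one interval by the factor $\varphi$.

When one interval, say $I_1$, has length at most $1$, finish the ordinary golden section search for a minimizer $z$ of $f_2$ on $I_2$, to accuracy $1$. The point $(p_1,\min(z,B-p_1))$ is optimal, and it lies in one of $O(1)$ known integer unit squares. On each square the cost is linear and the feasible region has integer vertices. Hence $O(1)$ further queries identify an integer optimum. $\square$

For each fixed $m\ge m_0$, all limit points of $Q(m,B)/(m\log_\varphi(B/m))$ as $B\to\infty$ therefore lie between $1+\eta$ and $2\log_2\varphi\approx1.389$. For $m=2$, the limit is $1$.

The hard cost functions in Theorem 4.1 are decreasing on $[0,B]$, and the optimal fleets in Lemma 3.3 have size exactly $B$. The theorem thus also holds for convex resource allocation with an equality constraint, as studied in [7].

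Theorem 4.1 concerns deterministic algorithms and exact evaluations. Its hard instances use extremely small probabilities, and the proof gives a very small $\eta$ and a very large $m_0$. We have not determined the true leading constant, or the least number of vehicle types at which the golden section rate fails.

## References

[1] Frederickson GN, Johnson DB. The complexity of selection and ranking in X + Y and matrices with sorted columns. Journal of Computer and System Sciences 1982; 24:197-208.

[2] Goldstein AS, Reingold EM. A Fibonacci version of Kraft's inequality applied to discrete unimodal search. SIAM Journal on Computing 1993; 22:751-777.

[3] Hochbaum DS. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Mathematics of Operations Research 1994; 19:390-409.

[4] Kiefer J. Sequential minimax search for a maximum. Proceedings of the American Mathematical Society 1953; 4:502-506.

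[5] Loxton R, Lin Q, Teo KL. A stochastic fleet composition problem. Computers & Operations Research 2012; 39:3177-3184.

[6] Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. Chichester: John Wiley; 1983.

[7] ten Eikelder SCM, van Amerongen JHM. Resource allocation problems with expensive function evaluations. arXiv:2106.05099; 2021.

[8] Witzgall C. Fibonacci search with arbitrary first evaluation. Fibonacci Quarterly 1972; 10:113-134, 146.
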